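# SiftSGD: The Optimal Convergence Exponent for Sketched Federated Learning with Heavy Hitters

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches let stateless federated clients upload very short gradient summaries. For gradients consisting of sliding-window heavy hitters plus symmetric noise, the guarantee given for FetchSGD (Rothchild et al., 2020) is a squared gradient norm of $O(T^{-1/3})$ after $T$ rounds. We present SiftSGD, which achieves $O(T^{-2/5})$ under a weaker assumption, with sketches of $O(\tau^{-2}\log d)$ numbers for heaviness $\tau$ in dimension $d$. The main idea is to subsample coordinates before looking for heavy hitters, and then repair the resulting bias with a second sketch. We also prove that the exponent $2/5$ is optimal: any algorithm that takes $m$ adaptive linear measurements per round has worst-case error at least $(mT)^{-2/5-o(1)}$. Finally, if the noise stays symmetric after conditioning on the signal, a different decoder attains the $O(T^{-1/2})$ rate of uncompressed SGD.

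## 1 Introduction

In federated learning, an aggregator trains a model on data held by many clients. These clients have slow uplinks, may appear only once, and have different data distributions. Linear sketches suit this setting. A sketch is short, it requires no client memory, and the average of the clients' sketches is the sketch of their average gradient.

Rothchild et al. (2020) built FetchSGD on these properties. Their Theorem 2 assumes that each gradient is symmetric noise plus a signal whose coordinates are $\tau$-heavy in some window of about $I$ rounds. It states the rate $O(T^{-1/3})$, which is slower than the $O(T^{-1/2})$ rate of SGD. It is natural to ask how much of this gap is forced by sketching.

In this paper, we show that some of it is forced, and we determine how much. For fixed $I$ and $\tau$, the results are as follows.

| Result | Gradient model | Sketch size | Squared gradient norm |
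|---|---|---|---|
| Rothchild et al., Theorem 2 | sliding heavy | $O(\log(dT/\delta))$ | $O(T^{-1/3})$ |
| Theorem 1 | sparse signal, symmetric noise (weaker) | $O(\log d)$ | $O(T^{-2/5})$ |
| Theorem 2 (lower bound) | sliding heavy | any $m$ | $\ge(mT)^{-2/5-o(1)}$ |
| Theorem 3 | sliding heavy, noise symmetric given the signal | $O(\log(dT))$ | $O(T^{-1/2})$ |

The number of rounds needed to reach gradient norm $\epsilon$ thus falls from $\epsilon^{-6}$ to $\epsilon^{-5}$, and to $\epsilon^{-4}$ under conditional symmetry.

## 2 Related Work

### 2.1 Optimization with Sketching

Ivkin et al. (2019) combine Count Sketches with error feedback, using client state and a second exchange in each round. FetchSGD removes both. Its Theorem 1 gives the rate $T^{-1/2}$, but assumes heavy hitters in a vector that includes the accumulated compression error. Tang et al. (2021) obtain that rate with compressed sensing, again under a sparsity condition on the error-corrected update. Our assumptions involve only the gradients.

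Other analyses use different structure. Gattani et al. (2024) assume power-law gradients and prove convergence to a neighborhood of stationarity. Shrivastava et al. (2024) avoid dependence on $d$ through conditions on the Hessian. Without such structure, the bounds for unbiased unsketching grow polynomially with $d$ at a fixed sketch size (Haddadpour et al., 2020; Song et al., 2023). We know of no earlier improvement on $T^{-1/3}$ in the sliding heavy model, and of no lower bound for that model.

### 2.2 Sketching Techniques

Our algorithms use random sign sketches (Alon et al., 1999), the Count Sketch (Charikar et al., 2002), heavy hitters of subsampled vectors (Indyk and Woodruff, 2005), identification by codewords (Gilbert et al., 2010), and soft thresholding (Donoho and Johnstone, 1994). Symmetry has previously been used to control the bias of gradient clipping (Chen et al., 2020). The proof of Theorem 3 borrows an expansion argument from Sipser and Spielman (1996) and a choice of signs from Bang (1951).

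### 2.3 Lower Bounds

Carmon et al. (2020) and Arjevani et al. (2023) prove nonconvex lower bounds by forcing an algorithm to discover hidden directions in order. The gradient of their chain can grow polynomially with its length, which is too large for our purposes, so we use a recursive construction. Different recursive constructions appear in recent fixed-dimension bounds (Zhou et al., 2026; Ou et al., 2026). We handle adaptive measurements one hidden coordinate at a time, in the spirit of Arias-Castro et al. (2013).

## 3 SiftSGD

### 3.1 Federated Learning Setup

Let $f:\mathbb R^d\to\mathbb R$, $d\ge2$, be the average client risk. We assume that $f$ is $L$-smooth and $f(w^1)-\inf f\le\Delta$. In round $t$, randomly chosen clients compute stochastic gradients at $w^t$, and $g^t$ denotes their average. Given the history $\mathcal F_{t-1}$, the law of $g^t$ depends only on $w^t$, and
$$\mathbb E[g^t\mid\mathcal F_{t-1}]=\nabla f(w^t),\qquad \|g^t\|\le G .$$
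Nothing is assumed about the similarity of the clients.

A *sketching algorithm of size $m$* chooses $w^t$ and a matrix $\mathcal S^t\in\mathbb R^{m\times d}$ from its past observations and its own randomness. It then observes $\mathcal S^tg^t$. Our algorithms draw $\mathcal S^t$ afresh in each round from independent shared randomness.

### 3.2 Algorithm

Let $R=\lceil16\ln d\rceil$. Fix unit vectors $\mathbf c_1,\dots,\mathbf c_d\in\mathbb R^R$ with $|\langle\mathbf c_i,\mathbf c_j\rangle|\le1/2$ for $i\ne j$. They exist because a pair of normalized random sign vectors violates this bound with probability at most $2e^{-R/8}\le 2d^{-2}$.

We measure a vector $x$ in two ways. A *sign measurement* is $\langle\epsilon,x\rangle$ for uniform $\epsilon\in\{\pm1\}^d$. It is decoded as the unbiased estimate $Y=\epsilon\langle\epsilon,x\rangle$.

A *sieve of rate $\rho$* puts each coordinate in a set $P$ independently with probability $\rho$. It draws vectors $a,a'$ with independent random signs on $P$ and zeros elsewhere, and records the $R+1$ numbers
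$$y=\sum_i a_ix_i\mathbf c_i,\qquad y'=\langle a',x\rangle .$$
Breaking ties by index, we decode it as
$$J=\arg\max_i|\langle\mathbf c_i,y\rangle|,\qquad D=\rho^{-1}a'_J\,y'\,\mathbf e_J .$$

Sign measurements are accurate in each coordinate, but their total variance grows with $d$. Sieves have dimension-free variance, but are biased. We will show that most of this bias is small in $\ell_1$, so coordinatewise accuracy is enough to repair it.

**Algorithm 1 (SiftSGD).** The inputs are a sparsity $s\ge1$, a width $b\ge1$ and a block length $n\le T$. Set $\rho=(nbs^2)^{-1/3}$ and $\lambda=G/\sqrt{nb}$. Repeat $\lfloor T/n\rfloor$ times:

1. For $n$ rounds at the current model $w$, collect $b$ sieves and $bR$ sign measurements of $g^t$.
2. Let $\bar D$ and $\bar Y$ be the averages of the decoded sieves and the decoded sign measurements.
3. For each $j$, let $v_j$ be the point of $[\bar Y_j-\lambda,\bar Y_j+\lambda]$ nearest to $\bar D_j$.
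4. Update $w\leftarrow w-v/L$.

Return the model $\hat w$ used in a uniformly random block.

## 4 Theory

We first restate the gradient model of Rothchild et al. (2020), making the conditioning on the past explicit.

**Definition 1 ($(I,\tau)$-sliding heavy).** There is an $\mathcal F_t$-measurable decomposition $g^t=g^t_S+g^t_N$ with two properties.

1. **[Signal]** On an event $\mathcal E$ of probability at least $1-\delta$, for each $t\le T$ and $j\in\operatorname{supp}g_S^t$, some interval $\mathcal J\ni t$ of at most $I+1$ rounds satisfies $|\sum_{i\in\mathcal J}g^i_j|>\tau\|\sum_{i\in\mathcal J}g^i\|$.
2. **[Noise]** Given $\mathcal F_{t-1}$, the vectors $g_N^t$ and $-g_N^t$ have the same law, with second moment at most $G^2$.

Their relative bound $\mathbb E[\|g_N^t\|^2/\|g^t\|^2]\le\beta\le1$ implies this second moment bound. Our guarantees concern
$$\operatorname{Err}=\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla f(\hat w)\|^2\big].$$
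Dropping the indicator adds at most $\delta G^2$. The symbol $\lesssim$ hides absolute constants only.

### 4.1 Scenario 1: Symmetric Noise

**Assumption 1 (Scenario 1).** The noise property of Definition 1 holds. On an event $\mathcal E$ of probability at least $1-\delta$, every $g_S^t$ with $t\le T$ has at most $s$ nonzero coordinates.

The signal here need not be heavy in any window. Definition 1 implies Assumption 1 with $s=(2I+1)/\tau^2$ (Lemma 3).

**Theorem 1 (Scenario 1).** *Under Assumption 1, run SiftSGD with any width $b$ and with $n=\min\{T,\lceil\max(T^{1/2},T^{3/5}(s/b)^{2/5})\rceil\}$. Then:*

1. $\displaystyle \operatorname{Err}\lesssim(L\Delta+G^2)\Big[\Big(\frac{s}{bT}\Big)^{2/5}+\frac1{\sqrt T}\Big].$
2. *Each participating client uploads $b(2R+1)=O(b\log d)$ numbers per round.*
3. *Each block of $n$ rounds changes at most $6nb$ model coordinates in expectation.*

*In particular, for $(I,\tau)$-sliding heavy gradients, sketches of size $O(\tau^{-2}\log d)$ give $\operatorname{Err}\lesssim(L\Delta+G^2)((I+1)/T)^{2/5}$.*

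No choice of linear sketch, decoder, momentum or error feedback improves the exponent.

**Theorem 2 (Lower bound).** *For every $\gamma>0$ there are $c,C>0$ with the following property. Let $m,T\ge1$ and $d\ge CmT$. For every sketching algorithm of size $m$, there are a function $f$ and a stochastic gradient oracle with $L=\Delta=G=1$ such that:*

1. *Whichever points are queried, Definition 1 holds with $\delta=0$, $\tau=0.7$ and every $I\ge0$. Moreover, $\|g_N^t\|\le\|g^t\|$ always.*
2. *With probability at least $1/2$, all $T$ iterates and the output satisfy $\|\nabla f(w)\|^2\ge c\,(mT)^{-2/5-\gamma}$.*

### 4.2 Scenario 2: Noise Symmetric Given the Signal

The instance in Theorem 2 correlates the sign of the noise with the presence of signal. Excluding such correlation restores the SGD rate.

**Assumption 2 (Scenario 2).** Definition 1 holds. Given $\mathcal F_{t-1}$, the law of $(g_S^t,g_N^t)$ depends only on $w^t$ and equals the law of $(g_S^t,-g_N^t)$.

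**Theorem 3 (Scenario 2).** *Let $\ell=2I+1$. Under Assumption 2, the algorithm of Appendix A.2 satisfies:*

1. $\displaystyle \operatorname{Err}\lesssim(L\Delta+G^2)\Big[\frac1{\sqrt T}+\frac{\ell\log(dT)+\delta\ell2^\ell}{T}\Big].$
2. *Each participating client uploads $O(\ell^3\tau^{-2}\log(dT))$ numbers per round.*

**Remarks:**

1. For constant $s$ and $b\le T^{1/4}$, Theorem 1 gives $O((\log d/(mT))^{2/5})$ at sketch size $m$. Theorem 2 applies with $d$ polynomial in $mT$, so in this range the exponents of both $T$ and $m$ are optimal.
2. The analysis of FetchSGD treats what remains after heavy-hitter recovery as centered noise. That step needs more than Definition 1: in Theorem 2, the whole expected gradient comes from rounds with zero signal. Our proofs do not use that analysis.
3. As in Rothchild et al., the assumptions concern the run of the algorithm being analyzed, and we regard $I$ as a constant. Their stated bound has $I$ only in a lower-order term. Ours have it in the leading constant or in the sketch size.

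## 5 Discussion

In the sliding heavy model, linear sketching costs one factor of $1/\epsilon$ in rounds relative to SGD, up to $\epsilon^{o(1)}$. Conditional symmetry removes this cost. Our algorithms keep the stateless clients, mergeable uploads and sparse updates of FetchSGD, but they use fresh sketches and dense vectors at the aggregator. We have not evaluated them empirically. The optimal dependence on $I$ and $\tau$ remains open, as does the best rate for nonlinear compressors.

## References

- Alon, Matias, Szegedy (1999). The space complexity of approximating the frequency moments. *JCSS*.
- Arias-Castro, Candès, Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Bang (1951). A solution of the "plank problem". *Proc. AMS*.
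- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Charikar, Chen, Farach-Colton (2002). Finding frequent items in data streams. *ICALP*.
- Chen, Wu, Hong (2020). Understanding gradient clipping in private SGD: a geometric perspective. *NeurIPS*.
- Donoho, Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*.
- Gattani, Zhang, Dasarathy (2024). Communication-efficient federated learning over wireless channels via gradient sketching. arXiv:2410.23424.
- Gilbert, Li, Porat, Strauss (2010). Approximate sparse recovery: optimizing time and measurements. *STOC*.
- Haddadpour, Karimi, Li, Li (2020). FedSKETCH: communication-efficient and private federated learning via sketching. arXiv:2008.04975.
- Indyk, Woodruff (2005). Optimal approximations of the frequency moments of data streams. *STOC*.
- Ivkin, Rothchild, Ullah, Braverman, Stoica, Arora (2019). Communication-efficient distributed SGD with sketching. *NeurIPS*.
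- Ou, Paudice, Wang (2026). Finding stationary points in fixed dimension. arXiv:2612.42959.
- Rothchild, Panda, Ullah, Ivkin, Stoica, Braverman, Gonzalez, Arora (2020). FetchSGD: communication-efficient federated learning with sketching. *ICML*.
- Shrivastava, Isik, Li, Koyejo, Banerjee (2024). Sketching for distributed deep learning: a sharper analysis. *NeurIPS*.
- Sipser, Spielman (1996). Expander codes. *IEEE Trans. Inf. Theory*.
- Song, Wang, Yu, Zhang (2023). Sketching for first order method. *ICML*.
- Tang, Ramanathan, Zhang, Li (2021). Communication-efficient distributed SGD with compressed sensing. arXiv:2112.07836.
- Zhou, Liu, Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

---

Appendix A proves Theorems 1 and 3. Appendix B proves Theorem 2. In both, $S$ and $N$ abbreviate $g_S$ and $g_N$.

## A Theoretical properties

Both upper bounds use three short lemmas.

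**Lemma 1.** *Suppose the update $w\leftarrow w-v/L$ follows each of $\lfloor T/n\rfloor\ge1$ blocks. Then on every run, with averages taken over blocks,*
$$\operatorname{avg}\|\nabla f(w)\|^2\le 4L\Delta n/T+\operatorname{avg}\|v-\nabla f(w)\|^2 .$$

*Proof.* Smoothness gives $2L(f(w-v/L)-f(w))\le\|v-\nabla f(w)\|^2-\|\nabla f(w)\|^2$. Sum over blocks and use $\lfloor T/n\rfloor\ge T/(2n)$. ∎

**Lemma 2.** *Let events $\mathcal B_i$ be adapted to a filtration $(\mathcal G_i)$ and disjoint from $\mathcal E$. Then $\mathbb E[\mathbf 1_{\mathcal E}\sum_i\Pr(\mathcal B_i\mid\mathcal G_{i-1})]\le\delta$.*

*Proof.* In term $i$, bound $\mathbf 1_{\mathcal E}$ by the indicator that none of $\mathcal B_1,\dots,\mathcal B_{i-1}$ occurs. The expectation becomes $\Pr(\bigcup_i\mathcal B_i)\le\delta$. ∎

**Lemma 3.** *On the event $\mathcal E$ of Definition 1, the signal supports of any $a$ consecutive rounds together contain at most $(a+2I)/\tau^2$ coordinates.*

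*Proof.* All relevant window sums lie in the span of at most $a+2I$ gradients. Let $\Pi$ be the orthogonal projection onto this span. Each signal coordinate $j$ has $|x_j|>\tau\|x\|$ for some $x$ in the span, so $\|\Pi\mathbf e_j\|^2>\tau^2$. But $\sum_j\|\Pi\mathbf e_j\|^2\le a+2I$. ∎

### A.1 Scenario 1

**Lemma 4.** *A decoded sieve of $x$ satisfies $\mathbb E\|D\|^2\le\|x\|^2/\rho$. Its bias $\psi(x)=x-\mathbb ED$ has the following properties.*

*(a) $\psi(-x)=-\psi(x)$ and $|\psi_j(x)|\le|x_j|$.*

*(b) $|\psi_j(x)|\le4\sqrt\rho\,\|x\|$.*

*(c) If $x,x'$ agree outside a set $Q$ and $j\notin Q$, then $|\psi_j(x)-\psi_j(x')|\le\rho|Q|\,|x_j|$.*

*Proof.* The second moment bound follows from $\mathbb E(y')^2=\rho\|x\|^2$. Averaging over the signs in $a'$ gives
$$\psi_j(x)=x_j\Pr(J\ne j\mid j\in P).$$
Negating $x$ does not change $J$, which proves (a).

Given $j\in P$, write $y=a_jx_j\mathbf c_j+z$, where $\mathbb E\|z\|^2\le\rho\|x\|^2$. If $\|z\|<|x_j|/4$, then $|\langle\mathbf c_j,y\rangle|>3|x_j|/4>|\langle\mathbf c_i,y\rangle|$ for all $i\ne j$. Hence $|x_j|\mathbf 1\{J\ne j\}\le4\|z\|$, which proves (b).

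For (c), apply the same sieve to both vectors. They give the same $J$ unless $P$ meets $Q$. Given $j\in P$, this has probability at most $\rho|Q|$. ∎

**Proof of Theorem 1.** We bound the bias of the sieves, then the fluctuations, and then the error after step 3.

*Bias.* Let $\bar\psi(w)=\mathbb E\psi(g)$ for a stochastic gradient $g$ at $w$. Let $u(w)$ be its Euclidean projection onto the $\ell_1$ ball of radius $8s\sqrt\rho\,G$, and let $r(w)=\bar\psi(w)-u(w)$. Put $p_t=\Pr(|\operatorname{supp}S^t|>s\mid\mathcal F_{t-1})$. Since $\psi$ is odd and $N^t$ is symmetric,
$$\bar\psi(w^t)=\mathbb E[\psi(g^t)-\psi(N^t)\mid\mathcal F_{t-1}].$$
Split the vector inside the expectation into three parts.

- When $|\operatorname{supp}S^t|\le s$, its part on $\operatorname{supp}S^t$ has $\ell_1$ norm at most $4s\sqrt\rho(\|g^t\|+\|N^t\|)$, by (b). The expectation of this part lies in the $\ell_1$ ball above.
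- In the same case, its part off $\operatorname{supp}S^t$ has Euclidean norm at most $s\rho G$, by (c).
- When $|\operatorname{supp}S^t|>s$, it has norm at most $\|g^t\|+\|N^t\|$, by (a). By Cauchy–Schwarz, this case contributes at most $2G\sqrt{p_t}$.

Therefore $\|r(w^t)\|\le s\rho G+2G\sqrt{p_t}$ for every $t$. The blocks have equal length and cover at least $T/2$ rounds, so Lemma 2 gives
$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{avg}\|r(w)\|^2]\lesssim G^2(s^2\rho^2+\delta/T).\tag{1}$$

*Fluctuations.* Condition on the start of a block, so that its rounds are i.i.d. Let $\xi'=\bar D-\mathbb E\bar D$. By Lemma 4,
$$\bar D=\nabla f(w)-u-r+\xi',\qquad \mathbb E\|\xi'\|^2\le\frac{G^2}{n}+\frac{G^2}{nb\rho}.$$

Let $\bar g$ be the average gradient in the block, and let $Z=\bar Y-\bar g$. Given the gradients, $Z_j$ is a Rademacher sum whose squared coefficients total at most $\lambda^2/R$. Thus $\Pr(|Z_j|>x)\le2e^{-Rx^2/(2\lambda^2)}$. Integrating this tail gives $\mathbb E(|Z_j|-\lambda)_+^2\le4\lambda^2e^{-R/2}/R$. Define
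$$\xi_j=\bar g_j-\nabla_jf(w)+\operatorname{sign}(Z_j)(|Z_j|-\lambda)_+ .$$
By the choice of $R$, we have $\mathbb E\|\xi\|^2\le4G^2/n$.

*Correction.* The interval in step 3 has length $2\lambda$ and contains $\nabla_jf(w)+\xi_j$. Since $v_j$ is the projection of $\bar D_j$ onto it,
$$|v_j-\nabla_jf(w)-\xi_j|\le\min\{2\lambda,|\bar D_j-\nabla_jf(w)-\xi_j|\}\le\min\{2\lambda,|u_j|\}+|r_j|+|\xi_j|+|\xi'_j| .$$
Using $\min\{2\lambda,|u_j|\}^2\le2\lambda|u_j|$, we obtain
$$\|v-\nabla f(w)\|\le\sqrt{2\lambda\|u\|_1}+\|r\|+2\|\xi\|+\|\xi'\| .$$

This inequality holds on every run. Square it and insert it in Lemma 1, keeping $\mathbf 1_{\mathcal E}$ only on the term $\|r\|^2$. With (1) and $\rho=(nbs^2)^{-1/3}$,
$$\operatorname{Err}\lesssim\frac{L\Delta n}T+G^2\Big[\frac1n+\frac1{nb\rho}+\frac{s\sqrt\rho}{\sqrt{nb}}+s^2\rho^2\Big]
\lesssim\frac{L\Delta n}T+\frac{G^2}n+G^2\Big(\frac s{nb}\Big)^{2/3}.$$
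If $s/b\le T$, the stated $n$ gives part 1. Otherwise part 1 follows from $\|\nabla f\|\le G$. Part 2 is immediate.

For part 3, $v_j\ne0$ requires $\bar D_j\ne0$, or $|\bar g_j|>\lambda/2$, or $|Z_j|>\lambda/2$. The first two conditions hold for at most $nb$ and $4nb$ coordinates. The third holds for at most $2de^{-R/8}\le1$ coordinates in expectation. ∎

### A.2 Scenario 2

The plan is to select a set of coordinates that contains the signal and does not change when the noise is negated. The discarded part of the gradient then has mean zero.

Let $K=\lceil\ell^2/\tau^2\rceil$. Write $\operatorname{tail}(x)$ for the norm of $x$ after its $K$ largest-magnitude entries are deleted, and put
$$\operatorname{Heavy}(x)=\{j:|x_j|>\operatorname{tail}(x)/\sqrt K\}.$$

**The decoder.** Fix a capacity $K_1\ge K$ and a set $U\subseteq[d]$ with $|U|\le K_1$. Put $K_2=70K_1$. Take a Count Sketch of $x$ with $R'$ rows and $256(K_2+1)$ columns. That is, in each row, every coordinate is added with an independent random sign to an independent uniform cell. Let $\Gamma(A)$ be the set of cells used by the coordinates in $A$.

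For $\lambda\ge0$, let $\mathcal M_\lambda$ be the set of cells of magnitude greater than $\lambda$. Start with $A=U$. Repeatedly add a coordinate that has at least half of its cells in $\mathcal M_\lambda\cup\Gamma(A)$. The final set $H_\lambda(x)$ is the smallest superset of $U$ closed under this rule, and it grows as $\lambda$ decreases. Output the largest $H_\lambda(x)$ of size at most $K_2$, or $U$ if there is none. Call the output $H(x)$.

**Lemma 5.** *Fix $x,x'$ and sketch them with the same matrix. With probability at least $1-5de^{-R'/2}$:*

*(a) $H(x)\supseteq U\cup\operatorname{Heavy}(x)$, and likewise for $x'$.*

*(b) If $x+x'$ is supported in $U\cup(\operatorname{Heavy}(x)\cap\operatorname{Heavy}(x'))$, then $H(x)=H(x')$.*

*Proof.* We may assume $5de^{-R'/2}<1$. Put $\lambda_x=\operatorname{tail}(x)/(2\sqrt K)$. We use three events.

(i) *Every $A$ with $|A|\le K_2+1$ has $|\Gamma(A)|\ge\frac34R'|A|$.* Expose the cells of $A$ one at a time. Each repeats an earlier cell with conditional probability at most $2^{-8}$. So at least a quarter of them repeat with probability at most $2^{R'|A|}2^{-2R'|A|}$. A union bound over $A$ gives failure probability at most $2d2^{-R'}$.

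(ii) *$|\mathcal M_{\lambda_x}|\le17KR'$.* The $K$ largest entries occupy at most $KR'$ cells, which settles the case $\operatorname{tail}(x)=0$. A Rademacher sum $Z$ of unit variance has $\mathbb Ee^{Z^2/4}\le\sqrt2$. By convexity, the same bound holds when $Z^2$ is the squared norm of one row of the sketched tail, divided by $\operatorname{tail}(x)^2$. Hence the sketched tail has squared norm at most $4R'\operatorname{tail}(x)^2$, except with probability $(\sqrt2/e)^{R'}$. It then exceeds $\lambda_x$ in at most $16KR'$ cells.

(iii) *Every $j\in\operatorname{Heavy}(x)$ has at least half of its cells in $\mathcal M_{\lambda_x}$.* Since $|x_j|>2\lambda_x$, a row fails only if $j$ collides with one of the $K$ largest entries, or if the other tail entries contribute more than $\lambda_x$. By Chebyshev's inequality, this has probability at most $5K/(256(K_2+1))\le1/16$. So (iii) fails with probability at most $d\,2^{R'}16^{-R'/2}=d2^{-R'}$.

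These events hold for both $x$ and $x'$ with the stated probability. In the construction of $H_{\lambda_x}(x)$, each added coordinate brings at most $R'/2$ cells outside $\mathcal M_{\lambda_x}\cup\Gamma(A)$. While $|A|\le K_2+1$, we therefore have
$$\tfrac34R'|A|\le17KR'+R'|U|+\tfrac12R'(|A|-|U|).$$
Thus $|A|\le68K+2|U|\le K_2$, and the construction never reaches size $K_2+1$. Together with (iii), this proves (a).

For (b), let $Q=\operatorname{supp}(x+x')$ and $\lambda\le\min(\lambda_x,\lambda_{x'})$. By (iii), both $H_\lambda(x)$ and $H_\lambda(x')$ contain $Q$. Outside $\Gamma(Q)$, the two sketches have equal magnitudes. So a superset of $Q$ is closed for $x$ exactly when it is closed for $x'$, and $H_\lambda(x)=H_\lambda(x')$. At $\lambda=\min(\lambda_x,\lambda_{x'})$, this common set has size at most $K_2$. Since the sets are nested, the two outputs agree. ∎

Next we relate windows to single rounds. For a stochastic gradient $g=S+N$ at $w$, define
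$$U(w)=\Big\{j:\Pr(j\in\operatorname{Heavy}(g))\ge\frac1{4\ell}\Big\},\qquad
\varphi(w)=\Pr\big(\operatorname{supp}S\not\subseteq U(w)\cup\operatorname{Heavy}(g)\big).$$

**Lemma 6.** *For any $\ell$ consecutive rounds at a fixed $w$, there is an event $\mathcal B$, determined by $w$ and these rounds, that is disjoint from $\mathcal E$ and has conditional probability at least $2^{-\ell}\varphi(w)$ given the past.*

*Proof.* Let $t$ be the middle round. With probability $\varphi(w)$, some $j\in\operatorname{supp}S^t$ lies outside $U(w)\cup\operatorname{Heavy}(g^t)$. Take the least such $j$. By independence and Assumption 2, with conditional probability at least $1-2I\cdot2/(4\ell)\ge1/2$, we have
$$j\notin\operatorname{Heavy}(S^i+N^i)\cup\operatorname{Heavy}(S^i-N^i)$$
in each of the other $2I$ rounds $i$. Both requirements are invariant under negating any $N^i$ with $i\ne t$.

Let $Q$ be the union of the $\ell$ signal supports. Let $x_i$ be the restriction of $N^i$ to $Q^c$, and let $\hat x_i=x_i/\|x_i\|$, with $\hat x_i=0$ if $x_i=0$. Some choice of signs maximizing $\|\sum_i\pm\hat x_i\|$ has a plus at $t$. By symmetry, the all-plus choice is a maximizer with conditional probability at least $2^{-2I}$. Let $\mathcal B$ be the intersection of these three requirements. It has the claimed probability.

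On $\mathcal B$, put $u=\sum_i\hat x_i$. Maximality gives $\|u-2\hat x_i\|\le\|u\|$, so $\langle u,x_i\rangle\ge\|x_i\|$. Also $\|u\|\le\ell$. If $\mathcal E$ held as well, Lemma 3 would give $|Q|\le(4I+1)/\tau^2\le K$. Then $|g_j^i|\le\|x_i\|/\sqrt K$ in all $\ell$ rounds. Every allowed window $\mathcal J\ni t$ would satisfy
$$\Big|\sum_{\mathcal J}g_j^i\Big|\le\frac1{\sqrt K}\Big\langle u,\sum_{\mathcal J}x_i\Big\rangle\le\tau\Big\|\sum_{\mathcal J}x_i\Big\|\le\tau\Big\|\sum_{\mathcal J}g^i\Big\| .$$
This contradicts the signal property for $j\in\operatorname{supp}S^t$. ∎

**The algorithm.** Put $n=\lceil\sqrt T+32\ell\ln(dT)\rceil$ and $R'=\lceil2\ln(5dT^2)\rceil$. If $2n>T$, return $w^1$; Theorem 3 is then trivial. Otherwise hold $w$ fixed during each block of $2n$ rounds.

1. In the first $n$ rounds, decode $H(g^t)$ with $U=\emptyset$ and $K_1=K$. Let $\hat U$ contain the coordinates selected at least $n/(8\ell)$ times. Then $|\hat U|\le560\ell K$.
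2. In the last $n$ rounds, decode $H(g^t)$ with $U=\hat U$ and $K_1=560\ell K$. Average $K_2$ independent decoded sign measurements of $g^t$, and restrict the result to $H(g^t)$.
3. Let $v$ be the mean of these $n$ restricted vectors, and update $w\leftarrow w-v/L$.

Return the model used in a uniformly random block.

**Proof of Theorem 3.** The upload is $O(\ell KR')$ numbers, which gives part 2.

Fix a block. Lemma 5 fails with probability at most $T^{-2}$. With a Chernoff bound, this gives
$$\Pr(U(w)\not\subseteq\hat U)\le nT^{-2}+de^{-n/(32\ell)}\le2/T .$$
Given $\hat U$, the vectors in step 2 are i.i.d. Their mean is $\mathbb E[g_{H(g)}]$, and their second moment is at most $G^2+K_2\cdot G^2/K_2=2G^2$.

The vector $g'=S-N$ has the same law as $g$, so the bias is
$$\nabla f(w)-\mathbb E[g_{H(g)}]=\tfrac12\,\mathbb E\big[g_{H(g)^c}+g'_{H(g')^c}\big].$$
Its norm is always at most $G$. Suppose $U(w)\subseteq\hat U$. Since $g+g'=2S$, Lemma 5 gives $H(g)=H(g')\supseteq\operatorname{supp}S$, except with probability $2\varphi(w)+T^{-2}$. When this holds, the vector in brackets is zero. Consequently $\|v-\nabla f(w)\|\le X+2G\varphi(w)$, where
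$$X=\|v-\mathbb E[v\mid\hat U]\|+GT^{-2}+G\,\mathbf 1\{U(w)\not\subseteq\hat U\},\qquad \mathbb EX^2\lesssim G^2/n .$$

Each block contains at least $n/\ell$ disjoint groups of $\ell$ consecutive rounds, and there are at least $T/(4n)$ blocks. Lemmas 2 and 6 give $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{avg}\varphi(w)]\le4\delta\ell2^\ell/T$. Since $\varphi^2\le\varphi$, Lemma 1 yields
$$\operatorname{Err}\lesssim L\Delta n/T+G^2/n+G^2\delta\ell2^\ell/T .$$
Substituting $n$ proves part 1. ∎

## B Lower Bound

The hard function contains a sequence of hidden *keys*, each with $k$ coordinates, which must be found in order. Until the last key is found, the gradient has norm at least about $1/k$. There are nearly $k^2$ keys, and finding one takes order $k^3/m$ rounds. So $mT\approx k^5$ is needed to reach squared gradient norm about $k^{-2}$.

Fix an integer $B\ge\max(11,176^{1/\gamma})$. In this appendix, $c$ and $C$ denote positive constants that depend only on $B$. For an integer $h$ chosen later, put
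$$A_l=(11B)^l,\qquad k=\lceil\sqrt{A_h}\rceil,\qquad \kappa=1/(20000B^4).$$

### B.1 The function

Take a complete $B$-ary tree with leaves at level $0$ and root at level $h$. Each internal node owns $B$ keys. Number the keys in the order: subtree of child 1, key 1, subtree of child 2, key 2, and so on. Their total number $M$ lies in $[B^h,2B^h]$.

A key at level $l$ has its own variables $x\in\mathbb R^k$ and independent uniform phases $\theta_1,\dots,\theta_k\in[0,2\pi)$. With $\phi_j=\sqrt k\,x_j/A_l+\theta_j$, define
$$z=\frac1{\kappa k}\sum_j\sin\phi_j,\qquad r=\frac1k\sum_j\sin^2\phi_j .$$
Then
$$\|\nabla z\|=\frac{\sqrt{1-r}}{\kappa A_l},\qquad\|\nabla r\|\le\frac1{A_l}.\tag{2}$$
Both gradients have entries of magnitude at most $C/(A_l\sqrt k)$, and both Hessians have operator norm at most $C/A_l^2$.

Call the key *dormant* if $|z|<1$ and $r<5/8$, and *awake* otherwise. At every fixed point, however distant, Hoeffding's inequality gives
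$$\Pr_\theta(\text{the key is awake})\le3e^{-ck}.\tag{3}$$

Fix two smooth nondecreasing functions. The function $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'\le2$. The function $\Psi$ is odd, vanishes on $[-1,1]$, equals $10$ on $[4,\infty)$, and has $\Psi'\ge5$ on $[2,3]$.

At a node of level $l\ge1$ with keys $q=1,\dots,B$, define the *gates*
$$\chi_{q,a}=1-\big(1-\sigma(|z_q|-2)\big)\big(1-\sigma(B(8r_q-5)-a+1)\big),\qquad 1\le a\le B .$$
Put $\pi_0=1$, $\pi_a=\prod_{q\le a}\chi_{q,a}$, $\pi_{B+1}=0$, and $p_a=\pi_{a-1}-\pi_a$. The gates are nonincreasing in $a$, so $p_1,\dots,p_{B+1}$ is a probability vector.

Each node receives a scalar *hint* $y$ and returns a value $V[y]$. A leaf returns $y$. An internal node, whose children have value functions $V_1,\dots,V_B$, returns
$$V[y]=\sum_{a=1}^Bp_aV_a[y_a]+p_{B+1}y+A_l\sum_{q=1}^B\Psi(z_q),\qquad y_a=\frac{A_{l-1}}B\sum_{q\le a}\sin\frac{z_q}3 .\tag{4}$$
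Thus $V[y]$ is affine in $y$. Its slope $\omega$ is $\pi_B$ at an internal node and $1$ at a leaf. Let $F$ be the value of the root with hint $0$.

**Lemma 7.** *At a node of level $l$, for every constant hint with $|y|\le A_l$:*

*(a) $|V[y]|\le A_{l+1}$.*

*(b) At every point, either $\omega\ge1/2$ or $\|\nabla V[y]\|\ge2^{-l}$.*

*(c) $\|\nabla^2V[y]\|\le L_0$, where $L_0$ depends only on $B$.*

*Proof.* All three claims hold at leaves. We use induction, writing $A=A_l$.

(a) The children's values are at most $A$ in magnitude, so $|V[y]|\le A+10BA\le A_{l+1}$.

(b) Regard (4) as a function of the $z_q$ and $r_q$. The gradient in the variables of key $q$ is $\alpha_q\nabla z_q+\beta_q\nabla r_q$, where
$$\alpha_q=A\Psi'(z_q)+\eta_q+\frac{A_{l-1}}{3B}\cos\frac{z_q}3\sum_{a=q}^Bp_a\omega_a .\tag{5}$$
Here $\omega_a$ is the slope of child $a$. The terms $\eta_q$ and $\beta_q$ come from differentiating the weights $p_a$ in $z_q$ and $r_q$.

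With the children's values held fixed, the weighted average in (4) is affine in $\sigma(|z_q|-2)$. It stays in $[-A,A]$ as this quantity ranges over $[0,1]$. Hence $|\eta_q|\le4A$, and $\eta_q=0$ unless $2<|z_q|<3$. Also $|\partial\pi_a/\partial r_q|\le16B$, so $|\beta_q|\le32B^2A$.

Call key $q$ *steep* if $|z_q|<3$ and $r_q<3/4$. For a steep key, the last term of (5) is nonnegative. If a steep key has $\alpha_q\ge A/(264B^2)$, then (2) gives
$$\|\nabla V[y]\|\ge\frac1{528\kappa B^2}-32B^2\ge1.\tag{6}$$
This applies to any steep key with $|z_q|>2$, since then $\alpha_q\ge5A-4A$.

Otherwise every steep key has $|z_q|\le2$, and every other key has all its gates equal to $1$. For $a\ge2$, it follows that $\chi_{q,a}>0$ implies $\chi_{q,a-1}=1$. Thus $\pi_a>0$ implies $\pi_{a-1}=1$. At most two weights are therefore nonzero, and some $p_a\ge1/2$.

If $a=B+1$, then $\omega\ge1/2$. If $a\le B$, then $\pi_a<1$, so some key $q\le a$ is steep. Apply the induction hypothesis to child $a$.

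- If its gradient has norm at least $2^{-(l-1)}$, then $\|\nabla V[y]\|\ge2^{-l}$.
- If $\omega_a\ge1/2$, then (5) gives $\alpha_q\ge A_{l-1}/(24B)=A/(264B^2)$, and (6) applies.

(c) Since $|\alpha_q|,|\beta_q|\le CA$ and $\sum_ap_a=1$, induction gives $\|\nabla V[y]\|\le Cl$. Split the Hessian according to the node's own variables and those of its descendants.

- The descendant block is block diagonal, with blocks $p_a\nabla^2V_a[y_a]$.
- The node's own block has norm at most $C/A$, because the first two derivatives of (4) in the $z_q,r_q$ are at most $CA$.
- The mixed block is $\sum_a(\nabla p_a\otimes\nabla V_a[y_a]+p_a\nabla y_a\otimes\nabla\omega_a)$, where $\nabla V_a$ is taken with the hint fixed. Its norm is at most $Cl/A$.

The Hessian bound thus grows by at most $Cl/A_l$ at level $l$, and these increments are summable. ∎

Set $\varepsilon=c_0/(hk)$ for a small constant $c_0$, and define
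$$f(w)=L_0\varepsilon^2F\big(w/(L_0\varepsilon)\big).$$
Then $f$ is $1$-smooth and $|f|\le11BL_0c_0^2\le1/2$. From now on, keys are evaluated at $w/(L_0\varepsilon)$. If key $M$ is dormant, the root has $\omega=0$, so
$$\|\nabla f(w)\|\ge\varepsilon2^{-h}.\tag{7}$$

### B.2 The oracle

For any key $q$ in the tree, let $\nu_q$ be the product of the weights $p_a$ on the path from the root to its node. The nodes at each level have total weight at most $1$, so $\sum_q\nu_q\le Bh$. Define
$$\mu_q=4Bc_0(\alpha_q\nabla z_q+\beta_q\nabla r_q).$$
The gradient of $f$ in the variables of key $q$ is then $\nu_q\mu_q/(4Bhk)$. For small $c_0$, we have $\|\mu_q\|_\infty\le1/(2\sqrt k)$.

The oracle picks key $q$ with probability $\nu_q/(Bh)$. With the remaining probability, it returns $g=S=N=0$. Having picked $q$, it returns a vector supported on that key, using one of two equally likely modes. Write $\mu=\mu_q$. Densities in $\xi$ are relative to the uniform law on the unit sphere of $\mathbb R^k$.

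- **Plain mode.** Draw $\xi$ with density $1+\langle\mu,\xi\rangle$. Set $g=N=\xi/2$ and $S=0$.
- **Spike mode.** Draw $(j,\xi)$, with $j\in[k]$, with density $\frac12(1/k+\xi_j^2)-\mu_j\xi_j$. This is nonnegative by the AM–GM inequality. Set $N=\xi/2$. Form $g$ by overwriting coordinate $j$ of $N$ with an independent uniform $\pm1/2$, and set $S=g-N$.

In spike mode, $\xi$ has marginal density $1-\langle\mu,\xi\rangle$. Averaged over the two modes, $\xi$ is uniform, so $N$ is symmetric. Also in spike mode, $S$ is supported on $j$ and $|g_j|\ge\|g\|/\sqrt2$. In all cases, $\|N\|\le\|g\|\le1$. This proves part 1 of Theorem 2, using windows of one round.

Overwriting coordinate $j$ erases the sign of $\xi_j$, so the term $\mu_j\xi_j$ integrates out. The spike-mode output therefore has a symmetric law that does not depend on $\mu$. The plain-mode output has mean $\mu/(2k)$. It follows that $\mathbb Eg=\nabla f(w)$.

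### B.3 Finding one key

Let $F_i$ be obtained from $F$ by replacing the gates and the $\Psi$ terms of all keys numbered at least $i$ by zero. Let $\mathcal O_i$ be the oracle built from $F_i$ in the same way. The upper bounds on node values and on $|\alpha_q|,|\beta_q|$ still hold, so $\mathcal O_i$ is well defined. It agrees with the true oracle wherever keys $i,\dots,M$ are all dormant.

**Lemma 8.** *The oracle $\mathcal O_i$ depends only on the phases of keys $1,\dots,i$. Its weights $\nu_q$ depend only on the phases of keys before $i$.*

*Proof.* The second claim is immediate. When $\nu_q>0$, the vector $\mu_q$ is determined by $\nu_q$ and $\nabla F_i$. So it suffices to show that $F_i$ does not depend on any key numbered $i'>i$.

Suppose this is key $q$ of its node. It can enter $F_i$ only through the hints $y_a$ with $a\ge q$. Such a hint has coefficient $\nu_qp_a\omega_a$, and we show that this vanishes.

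- If child $a$ is internal, its last key has number at least $i'-1\ge i$. Hence $\omega_a=0$.
- If the children are leaves and $a\ge2$, key $a-1$ of the node has number at least $i'-1$. Hence $p_a\le\pi_{a-1}=0$.
- If the children are leaves and $a=q=1$, then the key numbered $i'-1$ is key $a'-1$ of an ancestor whose subtree $a'$ contains the node. The ancestor has $p_{a'}=0$, so $\nu_q=0$. ∎

**Lemma 9.** *There is $c_1>0$ such that the following holds for large $h$, with $n_0=\lfloor c_1k^3/m\rfloor$. Suppose an algorithm starts independently of the phases of key $i$ and receives $n_0$ sketches of size $m$ from $\mathcal O_i$. Then one of its first $n_0+1$ queries wakes key $i$ with probability at most $1/8$.*

*Proof.* Condition on the earlier phases and on the algorithm's initial state and randomness. Let $\theta$ be the phases of key $i$, and let $\theta^{(j)}$ be $\theta$ with coordinate $j$ resampled.

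*Sensitivity.* Resampling changes $z_i$ by at most $C/k$, and it changes $\nabla z_i$ only in coordinate $j$. In $F_i$, the weights and $\Psi$ terms do not depend on $\theta$, and $\beta_i=0$.

Consider a node of level $l$. By (4), its hint and each child's value are convex combinations of hints of amplitude at most $A_l$, plus terms free of $\theta$. These quantities are therefore $A_l$-Lipschitz in $z_i$. The terms $\eta_q$ and $\beta_q$ are linear combinations of them, with bounded coefficients free of $\theta$. By (5), $\alpha_q$ and $\beta_q$ are $CA_l$-Lipschitz in $z_i$. Hence, at every point and for every key $q$,
$$\mu_q(\theta)-\mu_q(\theta^{(j)})=a_j\mathbf e_j+v_j,\qquad|a_j|\le C/\sqrt k,\quad\|v_j\|\le C/k.\tag{8}$$

*One round.* Reveal the chosen key and the mode. In spike mode, also reveal all of $g$. The laws of these observations do not depend on $\theta$. In plain mode, reveal $\Pi\xi$, where $\Pi$ projects onto the row space of the sketch restricted to the chosen key. This determines the sketch, and $\operatorname{rank}\Pi\le m$.

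Relative to its law for uniform $\xi$, the vector $\Pi\xi$ has density $1+\langle\mu,\Pi\xi\rangle\ge1/2$. For two parameters $\mu,\mu'$, it follows that
$$\mathrm{KL}\le\chi^2\le2\|\Pi(\mu-\mu')\|^2/k .$$
Now use (8) and $\sum_j\|\Pi\mathbf e_j\|^2\le m$. For every history, the one-round divergences between $\theta$ and $\theta^{(j)}$ sum over $j$ to at most $Cm/k^2$.

*All rounds.* Let $\mathcal T$ be the transcript and $P_\theta$ its law. Independence of the phases, convexity of KL, and the chain rule bound the mutual information:
$$\mathsf I(\theta;\mathcal T)\le\sum_j\mathsf I(\theta_j;\mathcal T\mid\theta_{-j})\le\sum_j\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^{(j)}})\le\frac{Cn_0m}{k^2}\le Cc_1k .$$
If $\theta$ and $\mathcal T$ were independent, (3) would bound the waking probability by $3(n_0+1)e^{-ck}$. By data processing for the indicator of this event, the actual probability is at most
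$$\frac{Cc_1k+\ln2}{ck-\ln(3(n_0+1))}.$$
This is at most $1/8$ when $c_1$ is small and $h$ is large. ∎

### B.4 Proof of Theorem 2

Part 1 was proved in B.2. For part 2, let $h$ be the least integer above a large constant such that $c_1B^{5h/2}\ge2mT$. Then
$$M(n_0+1)\ge2T,\qquad B^h\le C(mT)^{2/5},\qquad Mk\le4B^{2h}\le CmT .$$
Pad with unused coordinates to reach dimension $d$. Treat the algorithm's output as query $T+1$.

Consider a reference experiment with a counter $i$, initially $1$. If a query wakes key $i$, increase the counter by one. Then answer the query using the oracle $\mathcal O_i$ for the current counter value. Stop if the counter exceeds $M$.

By Lemma 8, the phases of a key need not be drawn until the counter reaches it. By (3), the probability that some query wakes a key beyond the counter's value on arrival is at most $3M(T+1)e^{-ck}$. This is at most $1/4$, because $M$ and $T$ are polynomially bounded in $k$. Outside this event, the reference and true experiments can be coupled to agree.

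Call key $i$ *fast* if the counter leaves $i$ after at most $n_0$ answers from $\mathcal O_i$. Apply Lemma 9, conditioning on the history when the counter reaches $i$. Each key is fast with probability at most $1/8$. If the counter passes $M$, then at most $T/(n_0+1)\le M/2$ keys are not fast, so at least $M/2$ are fast. By Markov's inequality, this has probability at most $1/4$.

Thus, with probability at least $1/2$, key $M$ is dormant at all $T+1$ queries of the true experiment. By averaging, the same holds for some fixed choice of phases. At each of these queries, (7), $h^2\le4^h$ and $176\le B^\gamma$ give
$$\|\nabla f(w)\|^2\ge\frac{c_0^2}{4^hh^2k^2}\ge c\,(176B)^{-h}\ge c\,B^{-(1+\gamma)h}\ge c\,(mT)^{-2/5-\gamma}.\qquad∎$$
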